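\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Et}{\mathbb E^{\mathcal F_t}}
\newcommand{\per}{\mathrm{per}}

\begin{document}
\title[Ergodic quadratic control by averaging]{Ergodic Quadratic Control with Stochastic and Stationary Coefficients: a Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Guatteri and Masiero on ergodic quadratic control of an affine equation with state and control dependent noise. The coefficients are random, bounded, and stationary or periodic. As in the original theorem, the state weight is uniformly positive and the backward stochastic Riccati equation has a bounded nonnegative solution. Then the associated affine feedback is optimal from every square integrable initial state, and its cost is the minimum of the stationary (or periodic) problem. The main step averages the time shifts of a trajectory. This one convexity argument gives both the lower bound for all controls and the stationary solution of the closed loop equation.
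\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long run control of the affine state equation
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t+f_t)\,dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t)\,dW^i_t,\qquad X_0=x,
\end{equation}
with running cost $\ell_t=\langle S_tX_t,X_t\rangle+|u_t|^2$. The coefficients are bounded stationary processes and $S$ is uniformly positive. The discounted and the ergodic cost are
\begin{equation}\label{costs}
J_\alpha(x,u)=\E\int_0^\infty e^{-2\alpha t}\ell_t\,dt,
\qquad
\widehat J(x,u)=\liminf_{\alpha\downarrow0}2\alpha J_\alpha(x,u).
\end{equation}
In the stationary problem the initial state is free, the state is required to be stationary, and one minimizes
\begin{equation}\label{coststat}
J^\natural(X,u)=\E\int_0^1\ell_t\,dt.
\end{equation}
The infimum is denoted by $\overline J^\natural$.

When the coefficients are random, optimal feedbacks are expressed through a backward stochastic Riccati equation and a linear dual equation. These go back to Bismut \cite{Bi}. Tang \cite{Tang} solved the general Riccati equation on a finite horizon, and the infinite horizon is treated in \cite{GT,GM0}. Assuming that the minimal solution of the Riccati equation is bounded, Guatteri and Masiero \cite[Theorem 3.5]{GM} proved that the resulting feedback control $\widehat u^x$ satisfies
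\begin{equation}\label{goal}
\widehat J(x,\widehat u^x)=\min_u\widehat J(x,u)=\overline J^\natural
\end{equation}
for every square integrable initial state $x$. Their proof has two main parts. A stationary solution of the closed loop equation is built by sending the initial time to $-\infty$, with the help of Datko's theorem. The lower bound for arbitrary controls comes from a Riccati equation and a dual equation for each $\alpha$, whose solutions are shown to converge as $\alpha\downarrow0$.

The closest later work is that of Lin and Touzi \cite{LT}. They replace the second part by a verification argument for arbitrary controls. It uses only the undiscounted equations, together with uniform conditional estimates on their martingale terms. Their results also cover nonperiodic coefficients, additive noise and general averaging kernels, which we do not consider. Wu and Zhang \cite{WZ} study stabilizing feedback controls for random periodic coefficients, and obtain the periodic state by a fixed point method.

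We prove \eqref{goal}, under the assumptions of \cite{GM} and also for periodic coefficients, by replacing both parts with a single observation. Cut a trajectory into pieces of length one, shift them back to $[0,1]$, and average them with weights proportional to $e^{-2\alpha j}$. The average is again a trajectory, it costs at most $(e^{2\alpha}-1)J_\alpha$, and its endpoints match in the limit $\alpha\downarrow0$. A weak limit is therefore a periodic pair $z^\natural$, and it provides the second inequality in the chain
\[
\gamma\le J^\natural(z^\natural)\le\liminf_{\alpha\downarrow0}2\alpha\inf_uJ_\alpha(x,u)
\le\limsup_{\alpha\downarrow0}2\alpha J_\alpha(x,\widehat u^x)\le\gamma .
\]
Here $\gamma$ is an explicit constant, and the two outer inequalities come from completing the square. Equality in the first one then forces $z^\natural$ to solve the closed loop equation. Thus we need no discounted backward equations, no verification argument for arbitrary controls, no separate construction of the stationary state, and no a priori estimates on the martingale terms. The result is Theorem \ref{main}. It also contains Proposition 2.10 and Theorems 2.11 and 3.3 of \cite{GM}, with the misprints noted in Remark \ref{misprints} corrected.

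Averaging a path and using convexity is a classical way to compare it with a steady state in the theory of economic growth. See Gale \cite{Ga}, and see Evstigneev \cite{Ev} for stationary programs in stochastic models. That a bounded solution of a periodic affine equation gives rise to a periodic one is the principle of Massera \cite{Ma}. Our contribution is the use of these ideas to close the chain above. The preliminary facts in Section 2 are essentially known: the fundamental relation and the variation of constants for the dual equation are in \cite{GM0}, while uniqueness, coercivity and the use of the lower bound in \eqref{Vbounds} are in \cite{LT}. We prove all of them, so that beyond the hypotheses only textbook results are used.

\section{Linear quadratic control in the periodic and stationary case}

Let $W$ be a $d$-dimensional Brownian motion indexed by $\R$ on a probability space $(\Omega,\F,\mathbb P)$. Let $\F_t$ be the completed $\sigma$-field generated by its increments before time $t$. As in \cite{GM}, we are given a group $(\theta_s)_{s\in\R}$ of measure preserving maps of $\Omega$ with
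\[
\theta_s^{-1}\F_t=\F_{t+s},\qquad W_t\circ\theta_s=W_{t+s}-W_s.
\]
Processes are predictable, and are identified when they agree $dt\otimes\mathbb P$-almost everywhere. The letter $c$ denotes deterministic constants that may change from line to line.

\begin{definition}
For a process $\phi$ on $[0,\infty)$ and $s\ge0$, put $(\sigma_s\phi)_t=\phi_{t+s}\circ\theta_{-s}$. We call $\phi$ \emph{periodic} if $\sigma_1\phi=\phi$, and \emph{stationary} if $\sigma_s\phi=\phi$ for every $s\ge0$.
\end{definition}

We have $(\int_s^{s+t}\phi\,dW)\circ\theta_{-s}=\int_0^t\sigma_s\phi\,dW$, as one checks on simple integrands. Hence a shift that fixes the coefficients of an equation maps solutions to solutions.

\begin{hypothesis}\label{hyp1}\
\begin{enumerate}
\item[A1)] The processes $A,C^i,S$ (with values in $\R^{n\times n}$), $B,D^i$ (in $\R^{n\times k}$) and $f$ (in $\R^n$) are uniformly bounded.
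\item[A2)] $S$ is symmetric and $S\ge\epsilon I$ for some constant $\epsilon>0$.
\item[A3)] All these processes are periodic.
\end{enumerate}
\end{hypothesis}

We speak of the \emph{stationary case} when all these processes are stationary.

A \emph{control} is a process $u$ with $\E\int_0^T|u_t|^2dt<\infty$ for every $T$. A \emph{pair} $z=(X,u)$ consists of a control and the solution of \eqref{state} for some $x\in L^2(\Omega,\F_0;\R^n)$. The standard estimate for equations with bounded coefficients gives
\begin{equation}\label{sup}
\E\sup_{t\le T}|X_t|^2<\infty\qquad\text{for every }T.
\end{equation}
Let $\U^\per$ be the set of pairs on $[0,1]$ with $X_1=X_0\circ\theta_1$. Setting $z_{t+j}=z_t\circ\theta_j$ identifies them with the periodic pairs on $[0,\infty)$. In the stationary case, let $\U^\natural\subset\U^\per$ consist of the pairs with $X_t=X_0\circ\theta_t$ for all $t$. We write $\overline J^\per$ and $\overline J^\natural$ for the infima of \eqref{coststat} over these two sets.

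The Riccati equation on $[0,\infty)$ is
\begin{equation}\label{ric}
\begin{split}
dP={}&-\Big[A^*P+PA+S-\Lambda^*N\Lambda\\
&\qquad+\sum_i\big(C^{i*}PC^i+C^{i*}Q^i+Q^iC^i\big)\Big]dt+\sum_iQ^i\,dW^i,
\end{split}
\end{equation}
where $P$ and $Q^i$ are symmetric and
\[
N=I+\sum_iD^{i*}PD^i,\qquad
\Lambda=-N^{-1}\Big(B^*P+\sum_iD^{i*}(PC^i+Q^i)\Big).
\]
With $H=A+B\Lambda$ and $K^i=C^i+D^i\Lambda$, the dual equation is
\begin{equation}\label{dual}
dr=-\Big[H^*r+\sum_iK^{i*}g^i+Pf\Big]dt+\sum_ig^i\,dW^i.
\end{equation}
In both equations the first component of a solution is continuous. The second is only required to have locally square integrable paths.

\begin{hypothesis}\label{hyp2}
Equation \eqref{ric} has a solution $(P,Q)$ with $0\le P\le MI$ for some constant $M>0$.
\end{hypothesis}

This is contained in Hypothesis 3.1 of \cite{GM}. That hypothesis asks for stabilizability, under which \eqref{ric} has a minimal nonnegative solution \cite[Corollary 3.7]{GM0}, and it asks that this solution be bounded. We make no other use of stabilizability or minimality. Hypotheses \ref{hyp1} and \ref{hyp2} are in force for the rest of this section.

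We begin by completing the square. Given a solution $(r,g)$ of \eqref{dual}, put
\begin{gather*}
v=-N^{-1}\Big(B^*r+\sum_iD^{i*}g^i\Big),\qquad
\lambda=2\langle r,f\rangle-\langle Nv,v\rangle,\\
V_t(y)=\langle P_ty,y\rangle+2\langle r_t,y\rangle.
\end{gather*}
Let $X$ solve \eqref{state} for some $u$ with locally square integrable paths, and let $w=u-\Lambda X$. By It\^o's formula, the drifts of $\langle PX,X\rangle$ and of $\langle r,X\rangle$ are, respectively,
\[
-\ell+\langle Nw,w\rangle+2\langle Pf,X\rangle
\qquad\text{and}\qquad
\langle r,f\rangle-\langle Nv,w\rangle-\langle Pf,X\rangle .
\]
This gives the fundamental relation: with $\rho=|N^{1/2}(u-\Lambda X-v)|^2$,
\begin{equation}\label{fund}
V_t(X_t)+\int_0^t(\ell_s-\lambda_s-\rho_s)\,ds\quad\text{is a local martingale.}
\end{equation}
The same holds from any initial time. For the equation with $f=0$ we may take $r=g=0$, so that $v=0$ and $\lambda=0$.

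A linear or affine stochastic equation whose coefficients have locally square integrable paths has a unique continuous solution, and its fundamental matrix is invertible \cite[Chapter V, Sections 3 and 9]{Pr}. So we may define an invertible matrix process $\Phi$ by
\[
d\Phi=H\Phi\,dt+\sum_iK^i\Phi\,dW^i,\qquad\Phi_0=I.
\]

\begin{lemma}\label{lemP}
Equation \eqref{ric} has only one solution with bounded nonnegative first component. Moreover $\E\sup_{t\le T}|\Phi_t|^2<\infty$ for every $T$, and there are constants $\eta,a>0$ such that
\begin{equation}\label{decay}
P\ge\eta I,\qquad \Et|\Phi_s\Phi_t^{-1}|^2\le c\,e^{-2a(s-t)}\quad(s\ge t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\ge0$ and $y\in\R^n$. The process $Y_s=\Phi_s\Phi_t^{-1}y$, $s\ge t$, solves the state equation with $f=0$ and $u=\Lambda Y$. Let $\ell$ be its running cost. By \eqref{fund}, $\langle PY,Y\rangle+\int_t^\cdot\ell_s\,ds$ is a nonnegative local martingale, so
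\[
\Et\int_t^\infty\ell_s\,ds\le\langle P_ty,y\rangle .
\]
Thus $Y$ and $u$ are square integrable on $[t,\infty)\times\Omega$. In particular \eqref{sup} applies to $Y$, and hence to $\Phi$.

By A1) and A2) we can choose $\eta>0$, depending only on $\epsilon$ and the bounds on $A$ and $B$, such that $2\eta|\langle Y,AY+Bu\rangle|\le\ell$. Let $\Pi$ be either $\eta I$ or the bounded nonnegative first component of another solution of \eqref{ric}. Then $\langle\Pi Y,Y\rangle+\int_t^\cdot\ell_s\,ds$ has nonnegative drift. This follows from the choice of $\eta$ in the first case, and from \eqref{fund} for $\Pi$ in the second. By \eqref{sup} this process is a true submartingale, so for $T\ge t$
\[
\langle\Pi_ty,y\rangle\le c\,\Et|Y_T|^2+\langle P_ty,y\rangle .
\]
Since $\E|Y_T|^2\to0$ along a sequence $T\to\infty$, we obtain $\Pi\le P$. Hence $P\ge\eta I$. By symmetry, any two bounded nonnegative solutions have the same first component, and therefore the same martingale part.

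Finally, $\ell\ge2a\langle PY,Y\rangle$ for $2a=\epsilon/M$. So $e^{2as}\langle P_sY_s,Y_s\rangle$ is nonnegative with nonpositive drift, and it is a supermartingale. This gives $\eta\,\Et|Y_s|^2\le Me^{-2a(s-t)}|y|^2$.
\end{proof}

\begin{lemma}\label{lemr}
Equation \eqref{dual} has exactly one solution with $r$ bounded. It satisfies
\begin{equation}\label{rformula}
r_t=\Et\int_t^\infty(\Phi_s\Phi_t^{-1})^*P_sf_s\,ds.
\end{equation}
\end{lemma}

\begin{proof}
If $dr=b\,dt+\sum_ig^idW^i$, the drift of $\Phi^*r$ is $\Phi^*(b+H^*r+\sum_iK^{i*}g^i)$. Hence an It\^o process $r$ solves \eqref{dual} if and only if
\begin{equation}\label{m}
m_t=\Phi_t^*r_t+\int_0^t\Phi_s^*P_sf_s\,ds
\end{equation}
is a local martingale. For a bounded solution, Lemma \ref{lemP} shows that $m$ is a true martingale and converges in $L^2$ to $\xi=\int_0^\infty\Phi_s^*P_sf_s\,ds$. So $m_t=\Et\xi$. This is \eqref{rformula}, and it proves uniqueness.

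Conversely, put $m_t=\Et\xi$ and define $r$ by \eqref{m}. By the martingale representation theorem, $m-m_0$ is a stochastic integral with respect to $W$. So $r$ is an It\^o process, and it solves \eqref{dual}. It satisfies \eqref{rformula}, and is bounded by \eqref{decay}.
\end{proof}

From now on $(r,g)$ is this solution. By the same argument, the bounded solution on $[0,T]$ with final value $0$ is given by \eqref{rformula} with upper limit $T$. It differs from $r_t$ by at most $ce^{-a(T-t)}$. Thus $(r,g)$ is the limit solution called $(r^\natural,g^\natural)$ in \cite{GM}.

By the uniqueness in the two lemmas, a shift that fixes the coefficients fixes $(P,Q)$ and then $(r,g)$. So $P,r,\Lambda,v,\lambda$ are periodic, and they are stationary in the stationary case. Since $P\ge\eta I$ and $P,r,f$ are bounded, we also have
\begin{equation}\label{Vbounds}
-c\le V_t(y)\le c(1+|y|^2),\qquad\lambda\le c.
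\end{equation}

For $x\in L^2(\Omega,\F_0;\R^n)$, let $\widehat X^x$ be the solution of the closed loop equation
\begin{equation}\label{loop}
dX=(HX+Bv+f)\,dt+\sum_i(K^iX+D^iv)\,dW^i,\qquad X_0=x.
\end{equation}
This is \eqref{state} with the feedback
\begin{equation}\label{feedback}
\widehat u^x=\Lambda\widehat X^x+v .
\end{equation}
We denote its running cost by $\widehat\ell$, and we set
\begin{equation}\label{gamma}
\gamma=\E\int_0^1\lambda_t\,dt
=\E\int_0^1\Big[2\langle r_t,f_t\rangle-\Big|N_t^{-1/2}\Big(B_t^*r_t+\sum_iD_t^{i*}g_t^i\Big)\Big|^2\Big]dt .
\end{equation}

\begin{proposition}\label{square}
For every $T$, the processes $\widehat\ell$ and $\lambda$ are integrable on $[0,T]\times\Omega$, and
\begin{equation}\label{upper}
\E\int_0^T(\widehat\ell_t-\lambda_t)\,dt\le c\,(1+\E|x|^2)
\end{equation}
with $c$ independent of $T$ and $x$. For every $(X,u)\in\U^\per$,
\begin{equation}\label{percost}
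J^\natural(X,u)=\gamma+\E\int_0^1|N_t^{1/2}(u_t-\Lambda_tX_t-v_t)|^2dt.
\end{equation}
\end{proposition}

\begin{proof}
For the feedback we have $\rho=0$. By \eqref{Vbounds}, the local martingale \eqref{fund} is then bounded below on $[0,T]$ and has integrable initial value, so it is a supermartingale. Using \eqref{Vbounds} at times $0$ and $T$ gives \eqref{upper}. Since $\widehat\ell$ and $-\lambda$ are both bounded below, each of them is integrable.

For $(X,u)\in\U^\per$, take expectations in \eqref{fund} on $[0,1]$ along a localizing sequence. The term containing $\rho$ converges monotonically. The other terms are dominated, by \eqref{sup}, \eqref{Vbounds} and the integrability of $\lambda$. In the limit the boundary terms cancel, because $V_1(X_1)=V_0(X_0)\circ\theta_1$. What remains is \eqref{percost}.
\end{proof}

\begin{remark}\label{misprints}
Formulas \eqref{loop}--\eqref{gamma} agree with those of \cite{LT} and correct some misprints in the arXiv version of \cite{GM}. There the affine part of the feedback lacks the factor $-N^{-1}$, the sign of $\Lambda$ in $\widehat u^x$ differs from its sign in the closed loop equation, and the cost has $N^{-1}$ in place of $N^{-1/2}$. The printed feedback cannot be read literally. For instance, take the scalar case $A=C=D=0$, $B=S=f=1$, where $P=r=1$. Then \eqref{feedback} reads $u=-X-1$ and has ergodic cost $1$. The printed closed loop equation is $X'=-X+2$, and it has ergodic cost at least $4$.
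\end{remark}

\section{Ergodic control}

Fix $x\in L^2(\Omega,\F_0;\R^n)$. Let $\overline J_\alpha(x)$ be the infimum of $J_\alpha(x,u)$ over all controls. The admissible controls for the ergodic problem form the set
\[
\widehat\U=\{u:\ J_\alpha(x,u)<\infty\text{ for every }\alpha>0\}.
\]
The next lemma is the main step. It involves neither backward equations nor stability.

\begin{lemma}\label{average}
Assume Hypothesis \ref{hyp1}. If $L=\liminf_{\alpha\downarrow0}2\alpha\overline J_\alpha(x)$ is finite, then there is $z^\natural\in\U^\per$ with $J^\natural(z^\natural)\le L$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of square integrable processes $z=(X,u)$ on $[0,1]$. By A1) and A2), $\|z\|^2=J^\natural(z)$ defines a Hilbert norm on $\mathcal H$, equivalent to the usual one. Let $I_t(z)$ be the integral over $[0,t]$ of the right side of \eqref{state}. By the It\^o isometry, the affine maps $I_t:\mathcal H\to L^2(\Omega)$ are Lipschitz, uniformly in $t\le1$. An element $z$ is a pair exactly when $X-I(z)$ is constant in time and $\F_0$-measurable. That constant is $X_0$, and $X_1=X_0+I_1(z)$. Hence the pairs on $[0,1]$ form a closed affine subspace $\mathcal A$ of $\mathcal H$, on which $z\mapsto X_0$ and $z\mapsto X_1$ are continuous affine maps into $L^2(\Omega)$.

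Now let $z=(X,u)$ be a pair on $[0,\infty)$ with $X_0=x$ and $J_\alpha(x,u)<\infty$, and put $q=e^{-2\alpha}$. By A3), each $\sigma_jz$ restricts to an element of $\mathcal A$, and
\[
\sum_{j\ge0}q^j\|\sigma_jz\|^2=\sum_{j\ge0}q^j\,\E\int_j^{j+1}\ell_t\,dt\le q^{-1}J_\alpha(x,u).
\]
So the convex combination
\[
\widetilde z=(\widetilde X,\widetilde u)=(1-q)\sum_{j\ge0}q^j\sigma_jz
\]
converges absolutely in $\mathcal H$ and belongs to $\mathcal A$. By Jensen's inequality,
\begin{equation}\label{jensen}
\|\widetilde z\|^2\le(e^{2\alpha}-1)J_\alpha(x,u).
\end{equation}
The endpoints of $\sigma_jX$ are $X_j\circ\theta_{-j}$ and $X_{j+1}\circ\theta_{-j}$. Shifting the index of summation by one therefore gives
\begin{equation}\label{ends}
\widetilde X_0=(1-q)\,x+q\,\widetilde X_1\circ\theta_{-1}.
\end{equation}

Apply this to a sequence $\alpha_m\downarrow0$ and controls $u^m$ with $2\alpha_mJ_{\alpha_m}(x,u^m)\to L$. By \eqref{jensen}, a subsequence of the averages converges weakly to some $z^\natural=(X^\natural,u^\natural)$ with $\|z^\natural\|^2\le L$. Closed affine subspaces are weakly closed, and continuous affine maps are weakly continuous. So $z^\natural\in\mathcal A$, and in the limit \eqref{ends} becomes $X^\natural_0=X^\natural_1\circ\theta_{-1}$.
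\end{proof}

It remains to put the inequalities together.

\begin{theorem}\label{main}
Assume Hypotheses \ref{hyp1} and \ref{hyp2}, and let $\gamma$ be given by \eqref{gamma}.
\begin{enumerate}
\item[(i)] For every $x\in L^2(\Omega,\F_0;\R^n)$ the feedback control $\widehat u^x$ belongs to $\widehat\U$, and
\[
\widehat J(x,\widehat u^x)=\min_{u\in\widehat\U}\widehat J(x,u)
=\lim_{\alpha\downarrow0}2\alpha\overline J_\alpha(x)=\overline J^\per=\gamma .
\]
In particular the optimal cost does not depend on $x$.
\item[(ii)] The periodic problem has a unique optimal pair $(X^\natural,u^\natural)$, and $u^\natural=\Lambda X^\natural+v$. The process $X^\natural$ is the only periodic solution of the closed loop equation with square integrable initial value.
\item[(iii)] In the stationary case $(X^\natural,u^\natural)$ is stationary and is the unique optimal pair in $\U^\natural$. Hence $\widehat J(x,\widehat u^x)=\overline J^\natural$. Moreover $\overline J^\natural=\E\lambda_t$ for almost every $t$.
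\end{enumerate}
\end{theorem}

\begin{proof}
(i) Multiply \eqref{upper} by $2\alpha e^{-2\alpha T}$ and integrate over $T>0$. By Fubini's theorem and the periodicity of $\lambda$,
\[
J_\alpha(x,\widehat u^x)\le c\,(1+\E|x|^2)+\frac1{1-e^{-2\alpha}}\,\E\int_0^1e^{-2\alpha t}\lambda_t\,dt .
\]
So $\widehat u^x\in\widehat\U$ and $\limsup_{\alpha\downarrow0}2\alpha J_\alpha(x,\widehat u^x)\le\gamma$. In particular Lemma \ref{average} applies. Starting from \eqref{percost}, we find
\begin{align*}
\gamma\le\overline J^\per\le J^\natural(z^\natural)
&\le\liminf_{\alpha\downarrow0}2\alpha\overline J_\alpha(x)
\le\inf_{u\in\widehat\U}\widehat J(x,u)\\
&\le\widehat J(x,\widehat u^x)
\le\limsup_{\alpha\downarrow0}2\alpha J_\alpha(x,\widehat u^x)\le\gamma .
\end{align*}
Equality holds throughout. Since $\overline J_\alpha(x)\le J_\alpha(x,\widehat u^x)$, the lower limit in this chain is a limit.

(ii) The chain shows that $z^\natural$ is optimal in $\U^\per$. It is the only optimal pair, because $J^\natural$ is strictly convex and $\U^\per$ is convex. As $\overline J^\per=\gamma$, identity \eqref{percost} shows that a periodic pair is optimal if and only if $u=\Lambda X+v$. So $X^\natural$ solves the closed loop equation. Conversely, let $X$ be a periodic solution of that equation with $X_0$ square integrable. By Proposition \ref{square}, $(X,\Lambda X+v)$ belongs to $\U^\per$ and is optimal, so $X=X^\natural$.

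(iii) For every $s\ge0$, the shift $\sigma_sz^\natural$ is now a periodic pair. Its cost is the expected cost of $z^\natural$ on $[s,s+1]$, which equals $\gamma$ by periodicity. By (ii), $\sigma_sz^\natural=z^\natural$. Thus $z^\natural$ lies in the smaller set $\U^\natural$, where it is again the unique minimizer, and $\overline J^\natural=\gamma$. Finally, $\lambda$ is stationary, so $\E\lambda_t$ is almost everywhere equal to its mean $\gamma$.
\end{proof}

\end{document}
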